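# Variable-Length Source Encryption under a Delay Constraint: Universal Coding and the Rate–Delay–Leakage Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless cipher that must deliver each symbol of a stream within $d$ time steps has to send faster when the data are hard to compress, and an eavesdropper can see this. We study the least mutual information per symbol that such a cipher leaks when $d$ is large. The receiver decodes from the concatenated ciphertext. The key is memoryless, with entropy above the limiting transmission rate.

For every Markov source with positive transition probabilities, entropy rate $H$ and varentropy rate $V>0$, and for every $\rho>0$, the least leakage at rate $H+\rho V/(Hd)$ is asymptotic to $\Lambda(\rho)V/(Hd)^2$. The function $\Lambda$ is the same for all these sources. It is given by a Gaussian variational problem, starts at $\Lambda(0)=2\pi^2\log e$, and decays as $e^{-(2+o(1))\rho}$. For nonuniform memoryless sources of full support and rates $R$ with $d(R-H)\to\infty$, the least leakage is $d^{-2}2^{-(1+o(1))dE_{\rm s}(R)}$, where $E_{\rm s}$ is the fixed-delay source coding exponent. In both regimes these limits are attained by a cipher that knows neither the source nor the key distribution.

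## I. Introduction

Data are usually compressed before they are encrypted. Shannon's cipher system [1] hides the values of the compressed bits, but not their number. Kelsey [2] pointed out that this number carries information about the plaintext. Wright et al. [3] detected spoken phrases from the packet lengths of encrypted variable-rate speech.

Oohama and Santoso [4], in a companion to their fixed-length study [5], gave this issue an information-theoretic formulation. A memoryless source $X$ is encrypted without loss using a memoryless, possibly biased key $K$. The leakage is the mutual information between the plaintext and the variable-length ciphertext. For $H(X)<H(K)$ they showed that the optimal rate is $H(X)$ under any constant bound on the leakage. For $H(X)<R<H(K)$ they built a universal cipher whose leakage decays exponentially in the block length. That cipher waits for a whole block and nearly always sends the same number of bits.

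A stream cannot wait indefinitely. We therefore require each symbol to be decodable within $d$ steps, and we let the adversary watch the ciphertext as it is produced. The question is how much must leak at a given rate and delay, over all ciphers.

The relevant scales can be guessed as follows. A delay $d$ provides a buffer of about $Hd$ bits. The information content of the source drifts from its mean by that amount in about $(Hd)^2/V$ symbols. The encoder must then either reveal something or waste bits. This suggests $V/(Hd)^2$ as the unit of leakage and $V/(Hd)$ as the unit of redundancy.

We prove three results, for keys whose entropy exceeds the limiting rate.

1. In these units, the optimal tradeoff converges at every positive redundancy to one curve $\Lambda$. The curve is common to all Markov sources with positive transition probabilities and $V>0$. As the normalized redundancy tends to zero, the least leakage becomes $2\pi^2V/(Hd)^2$ nats per symbol.
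2. For nonuniform memoryless sources of full support, we find the exact exponent of the leakage whenever the redundancy is much larger than $1/d$. It is strictly larger than the exponent guaranteed in [4]. It is linear in the redundancy near the entropy, where the block exponent is quadratic.
3. One construction attains both limits without knowledge of the source or the key distribution.

Several earlier works are close to ours. Our notion of delay is that of Shayevitz et al. [6], who studied redundancy without secrecy. The exponent $E_{\rm s}$ goes back to the buffer overflow problem of Jelinek [7] and Humblet [8]. Chang and Sahai [9] showed that it governs the decoding error of a fixed-rate stream, and they combined such a stream with a one-time pad. Here errors are forbidden, and the adversary sees a rate that may vary with the plaintext and the key.

Li, Khisti and Mahajan [10] found a single-letter formula for the leakage of a smart meter that hides an i.i.d. load behind a battery. Our evaluation of $\Lambda(0)$ uses their optimal policy and adapts their converse. It also uses the classical minimizer of Fisher information on an interval [11], which appears in a privacy setting in [12]. Random padding of single messages is studied in [13], [14], and memoryless traffic defenses in [15]. Our bounded-delay coder builds on ideas from [6] and [16].

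To our knowledge, the rate–delay–leakage tradeoff for source encryption has not been determined before. The main new steps are a reduction of arbitrary ciphers to a Gaussian problem, and a multiscale rule that enforces every deadline at negligible cost in leakage.

## II. Secure Sequential Variable-Length Source Coding

### A. Preliminaries

*Source and Key:* The alphabet $\mathcal X$ is finite, with at least two elements. By a *Markov source* we mean a stationary Markov chain $\{X_t\}$ of some finite order whose transition probabilities are all positive. Its law is $P$. A discrete memoryless source (DMS) is the case of order zero, so it has full support. The key $\{K_t\}$ is i.i.d. on $\mathcal X$ and independent of the source. Its entropy per symbol is $H(K)$.

*Information of the Source:* We set
$$A_t=-\log P(X^t),\qquad H=\lim_{t\to\infty}\frac{\mathrm EA_t}{t},\qquad V=\lim_{t\to\infty}\frac{\mathrm{Var}\,A_t}{t},\qquad \bar A_t=A_t-tH .$$

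**Property 1.** For every Markov source there is a constant $c\ge1$ such that the following hold.

a) $1/c\le-\log P(x_t|x^{t-1})\le c$, and $|\log P(x_{t+1}^{t+w}|x^t)-\log P(x_{t+1}^{t+w})|\le c$.

b) $I(X^t;X_{t+w+1}^\infty)\to0$ as $w\to\infty$, uniformly in $t$.

c) $\Pr\{\max_{t\le u\le v\le t+w}|\bar A_v-\bar A_u|>z\}\le c\,e^{-z^2/(cw)}$ for all $t,w$ and $z>0$.

d) For fixed $k$, the variables $w^{-1/2}(\bar A_{iw}-\bar A_{(i-1)w})$, $1\le i\le k$, converge jointly in law to independent $N(0,V)$ variables as $w\to\infty$.

These facts are standard. Part a) is immediate, and part b) is convergence to equilibrium. By Poisson's equation, $\bar A_t$ stays within a bounded distance of a martingale with bounded increments. Parts c) and d) then follow from Azuma's maximal inequality and the functional central limit theorem [17, Ch. 17].

*Other Notation:* We use $\log$ for base 2 and $[x]^+=\max\{x,0\}$. We write $f\asymp g$ if $f/g$ stays between two positive constants, and $f\sim g$ if $f/g\to1$. The binary entropy function is $h_2$. We also use $\bar h(p)=p\log(e/p)$, which is increasing on $[0,1]$ and satisfies $\max\{p,h_2(p)\}\le\bar h(p)\le2\sqrt p$. Throughout, $B=Hd$.

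### B. Basic System Description

A *cipher with delay $d$* is a sequence of pairs $(\Phi^{(n)},\Psi^{(n)})$ that works as follows.

1) *Encryption:* By time $n$ the sender has produced the binary string $C^{(n)}=\Phi^{(n)}(K^n,X^n)$, which may be empty. Each $C^{(n)}$ is a prefix of $C^{(n+1)}$.

2) *Transmission:* New bits are sent on a public channel as they are produced. The adversary thus observes $\Gamma^{(n)}=(C^{(1)},\dots,C^{(n)})$.

3) *Decryption:* For all $n>d$ and all plaintext and key sequences,
$$\Psi^{(n)}(K^n,C^{(n)})=X^{n-d}.\tag{1}$$

As in [6], the receiver uses only the concatenated bits, so packet boundaries cannot be used to carry data. Repeating the cipher of [4] with block length $d+1$, with a one-bit flag for the length of each codeword, gives a cipher with delay $d$.

### C. Codeword Length of Sequential Ciphers

By a *length process* we mean either $N_t=|C^{(t)}|$ or $N_t=-\log p(\Gamma^{(t)})$, where $p$ is the law of the adversary's observation. We put $N_0=0$. Both processes are nondecreasing and known to the adversary.

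**Proposition 1.** Consider a cipher with delay $d$, and let $Y=N_{t+w+d}-N_t$. For every real $l$ and every value of the key sequence and $X^t$, there is a set $\mathcal S_l\subseteq\mathcal X^w$ with $|\mathcal S_l|\le2^{l+1}$ such that $Y\le l$ implies $X_{t+1}^{t+w}\in\mathcal S_l$. Moreover,
$$\mathrm E\big([A_{t+w}-A_t-Y]^+\big)^2=O(\log^2(w+1)),\tag{2}$$
where the implied constant depends only on the source.

The proof is in Appendix A. This is the only way in which the converse uses (1).

### D. Problem Set Up

*Efficiency and Security Criteria:* The rate and the leakage rate of a cipher are
$$\overline L=\limsup_{n\to\infty}\frac1n\mathrm E|C^{(n)}|,\qquad \overline\Delta=\limsup_{n\to\infty}\frac1nI(X^n;\Gamma^{(n)}).$$

**Definition 1.** For a redundancy $r\geq 0$, let $\Delta_{\inf}(r,d)$ be the infimum of $\overline\Delta$ over all ciphers with delay $d$ and $\overline L\le H+r$. These ciphers may depend on the source and key distributions.

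**Definition 2.** Let $d\to\infty$, with redundancy $r_d$ and rate $R_d=H+r_d$.

- *Regime I:* the source is a Markov source with $V>0$, and $r_dHd/V\to\rho\in[0,\infty)$.
- *Regime II:* the source is a nonuniform DMS, $dr_d\to\infty$, and $R_d$ converges to a limit below $\log|\mathcal X|$.

## III. Main Results

We first define the function that governs Regime I. Let $\tau>0$ and $k\in\mathbb N$, and let $G_1,\dots,G_k$ be independent $N(0,\tau/k)$ variables. A *$(\tau,k)$-policy* is a family of integrable random variables $U_1,\dots,U_k$ such that $(G^i,U^i)$ is independent of $G_{i+1}^k$ for every $i$, and
$$\sum_{l=i+1}^{j}(G_l-U_l)\le1\quad\text{almost surely, for all }0\le i<j\le k.\tag{3}$$
We define
$$\Lambda(\rho)=\sup_{\tau,k}\ \inf\Big\{\frac1\tau I(G^k;U^k):\ U^k\text{ is a }(\tau,k)\text{-policy},\ \mathrm E\sum_iU_i\le\rho\tau\Big\}.\tag{4}$$
No parameter of the source enters this definition.

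**Property 2.** The function $\Lambda$ is convex, nonincreasing and continuous on $[0,\infty)$, and $\Lambda(0)=2\pi^2\log e$.

The proof is in Appendix B.

For Regime II, let $p$ be the distribution of the DMS. For $\alpha\ge0$, let $p_\alpha$ be the distribution proportional to $p^{1/(1+\alpha)}$, and let
$$E_0(\alpha)=(1+\alpha)\log\sum_xp(x)^{1/(1+\alpha)}.$$
Differentiation gives $E_0'(\alpha)=H(p_\alpha)$, $E_0''>0$ and $E_0''(0)=V\ln2$. Hence $E_0(\alpha)/\alpha=\int_0^1E_0'(t\alpha)\,dt$ has a positive derivative and increases from $H$ to $\log|\mathcal X|$. Let $\alpha(R)$ be its inverse. The fixed-delay exponent of [9] is
$$E_{\rm s}(R)=\alpha(R)R=E_0(\alpha(R)).$$
The same formulas give the following.

**Property 3.** On compact subsets of $[H,\log|\mathcal X|)$, the function $E_{\rm s}$ is Lipschitz and
$$\alpha(R)\asymp E_{\rm s}(R)\asymp H(p_{\alpha(R)})-R\asymp R-H .$$
Moreover, $E_{\rm s}(H+r)\sim2(\log e)Hr/V$ as $r\downarrow0$.

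**Theorem 1 (Direct Coding Theorem).** For all $d$ and $r>0$ there is a cipher $\mathsf U(r,d)$ with delay $d$, depending only on $r$, $d$ and $\mathcal X$, with the following property. Suppose that $H(K)>\lim R_d$.

a) In Regime I with $\rho>0$, the cipher $\mathsf U(r_d,d)$ has $\overline L\le R_d$ for all large $d$, and
$$\overline\Delta\le(\Lambda(\rho)+o(1))\frac{V}{(Hd)^2}.$$

b) In Regime II, it has $\overline L\le R_d$ for all large $d$, and
$$\overline\Delta\le d^{-2}\,2^{-(1-o(1))dE_{\rm s}(R_d)}.$$

**Theorem 2 (Converse Coding Theorem).**

a) In Regime I, for every key distribution,
$$\Delta_{\inf}(r_d,d)\ge(\Lambda(\rho)-o(1))\frac{V}{(Hd)^2}.$$

b) In Regime II, for every key distribution,
$$\Delta_{\inf}(r_d,d)\ge d^{-2}\,2^{-(1+o(1))dE_{\rm s}(R_d)}.$$

c) For a nonuniform DMS with $H<H(K)<\log|\mathcal X|$, every cipher with delay $d$, whatever its rate, has $\overline\Delta\ge2^{-(1+o(1))dE_{\rm s}(H(K))}$.

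Both theorems are proved in Section IV. Together they give our main result.

**Theorem 3.** Suppose that $H(K)>\lim R_d$. In Regime I with $\rho>0$,
$$\lim_{d\to\infty}\frac{(Hd)^2}{V}\,\Delta_{\inf}(r_d,d)=\Lambda(\rho).$$
In Regime II,
$$-\log\big(d^2\Delta_{\inf}(r_d,d)\big)\sim dE_{\rm s}(R_d).$$
The universal cipher $\mathsf U(r_d,d)$ attains both limits.

Combining this with Property 2 gives the cost of compressing all the way to the entropy rate.

**Corollary 1.** For a Markov source with $V>0$ and a key with $H(K)>H$,
$$\lim_{\gamma\downarrow0}\ \lim_{d\to\infty}d^2\Delta_{\inf}(\gamma/d,d)=2\pi^2(\log e)\frac{V}{H^2}.$$
By Theorem 2 a), ciphers with redundancy $o(1/d)$ cannot achieve a smaller constant.

For example, a Bernoulli(0.11) source must leak about $101/d^2$ bits per symbol in this limit.

**Corollary 2.** For a nonuniform DMS and a fixed $R$ with $H<\min\{R,H(K)\}<\log|\mathcal X|$,
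$$\lim_{d\to\infty}-\frac1d\log\Delta_{\inf}(R-H,d)=E_{\rm s}\big(\min\{R,H(K)\}\big).$$

*Proof:* If $R<H(K)$, apply Theorem 3. Otherwise, combine Theorem 2 c) with Theorem 1 b) at rates increasing to $H(K)$. ∎

**Corollary 3.** The function $\Lambda$ is positive and strictly decreasing, and $\ln\Lambda(\rho)\sim-2\rho$ as $\rho\to\infty$.

*Proof:* Fix a nonuniform DMS, a uniform key and a sequence $\rho_j\to\infty$. Choose increasing $d_j$ so large that $r_j=\rho_jV/(Hd_j)\to0$ and
$$\Big|\frac{(Hd_j)^2}{V}\Delta_{\inf}(r_j,d_j)-\Lambda(\rho_j)\Big|\le e^{-\rho_j^2}.$$
The pairs $(r_j,d_j)$ lie in Regime II, and $d_jE_{\rm s}(H+r_j)\sim2\rho_j\log e$ by Property 3. Theorem 3 now gives the asymptotic formula. A positive convex function that tends to zero is strictly decreasing. ∎

We make two comparisons with the block setting of [4], for a nonuniform DMS.

1. The exponent guaranteed there is the minimum of a key exponent and $E(R|p)=\min_{H(P')\ge R}D(P'\|p)$. We have $E(R|p)=\alpha_0R-E_0(\alpha_0)$, where $E_0'(\alpha_0)=R$. Since $\alpha_0<\alpha(R)$, it follows that $E(R|p)<E_{\rm s}(R)$. The key exponent plays no role in Corollary 2.
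2. The quantity $\Delta_{\inf}(r,d)$ is nonincreasing in $d$. So Theorem 2 b) shows that it is positive for *every* finite $d$ when $H+r<\log|\mathcal X|$. Under a deadline, the bounded total leakage required in [4] is therefore incompatible with any rate below $\log|\mathcal X|$.

## IV. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

The proof reduces the design of a cipher to the design of a transmission schedule. We state three tools, which are proved in Appendices C–E, and then build one schedule for each regime.

*Frame Codes:* A frame code $F$ of length $T$ uses a shared uniform seed of $\kappa$ bits. For $1\le t\le T$, it maps the seed and $x^t$ to a binary word $b_t$, and each $b_t$ is a prefix of $b_{t+1}$. For each fixed seed, $b_t$ must determine $x^{t-d}$, and $x^T\mapsto b_T$ must be a prefix code. We set
$$L(F)=\frac1T\mathrm E|b_T|,\qquad\Delta(F)=\frac1TI\big(X^T;|b_1|,\dots,|b_T|\big).$$
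Let $\mathcal F_d$ be the finite family of all frame codes with $T\le d^3$, $\kappa\le T/d$ and $|b_T|\le d^6$. We add to it the *plain code*, which sends each symbol at once in $\lceil\log|\mathcal X|\rceil$ bits.

**Proposition 2.** For all $d$ and $r>0$ there is a cipher $\mathsf U(r,d)$ with delay $d$ such that the following holds for every Markov source and every key with $H(K)>H+r+1/d$. If some $F\in\mathcal F_d$ has $L(F)<H+r$, then $\overline L\le H+r$ and $\overline\Delta\le\Delta(F)$.

The code $F$ may therefore be designed with full knowledge of the source.

*Schedules:* Divide a frame into $M$ blocks of length $m\in[\sqrt d,3\sqrt d]$, where $T=Mm\le d^3$. Put $D=\lfloor d/m\rfloor-1$. Let $q$ be a distribution on $\mathcal X^T$ with $1/c\le-\log q(x_t|x^{t-1})\le c$. Let $\ell_i$ be minus the logarithm of the $q$-probability of block $i$ given the earlier blocks.

A *schedule* consists of real numbers $y_1,\dots,y_M\in[-d^2,d^2]$ and a constant $\beta\in[0,d^2]$. Each $y_i$ is a function of the first $i$ blocks and a seed of at most $T/d$ bits. Put $S_i=y_1+\dots+y_i$, and define the backlog by
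$$Q_0=0,\qquad Q_i=[Q_{i-1}+\ell_i-y_i]^+=\max_{0\le l\le i}\sum_{u=l+1}^i(\ell_u-y_u).$$
The schedule meets its deadlines on the event that
$$Q_i+d^{2/3}\le S_{i+D}-S_i\quad(1\le i\le M-D),\qquad Q_M+d^{2/3}\le\beta.\tag{5}$$

**Proposition 3.** Let $d$ be large in terms of $c$. If a schedule violates (5) with probability $\epsilon$, then there is $F\in\mathcal F_d$ with
$$TL(F)\le\mathrm ES_M+\beta+d^7\epsilon,\qquad T\Delta(F)\le I(X^T;y^M)+h_2(\epsilon)+d^4\epsilon.$$

*Flushing:* The next lemma shows that it is enough to control the backlog, with high probability, at widely spaced times. Let $2^v$ divide $M$, and call the multiples of $2^v$ *checkpoints*.

**Lemma 1.** Let $y^0$ be a schedule with partial sums $S^0$ and backlog $Q^0$. Let $a,\theta,\phi>0$ be such that $\ell_i-y_i^0+a+\theta\le\phi$ always, and $\chi=\theta^2/(m2^v)\ge1$. Suppose that, whenever $(i',i]$ contains no checkpoint,
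$$\Pr\Big\{\max_{i'\le l<i}\sum_{u=l+1}^i(\ell_u-y_u^0)>z\Big\}\le c\exp\Big(-\frac{z^2}{cm(i-i')}\Big)\quad\text{for all }z>0.\tag{6}$$
Suppose also that $\Pr\{Q_i^0>a\}\le\epsilon_0\le1$ at every checkpoint.

Then there are bits $\sigma_i$, each a function of the seed and the first $i$ blocks, such that the backlog of $y_i=y_i^0+\phi\sigma_i$ never exceeds $a+\theta$. Furthermore,
$$\mathrm ES_M\le\mathrm ES_M^0+\phi\Sigma,\qquad I(X^T;y^M)\le I(X^T;y^0)+\Sigma,$$
where
$$\Sigma=M2^{-v}\big[\bar h(\epsilon_0)+c'e^{-\chi/c'}\big]$$
and $c'$ depends only on $c$.

*Proof of Theorem 1 a):*

*Choice of Parameters:* Fix $\rho'\in(0,\rho)$. Choose a small $\eta>0$ and a large $\tau$ with
$$\frac{\rho'+8/\tau}{(1-5\eta)^2}<\rho.\tag{7}$$
Let $k$ be large in terms of $\eta$, $\tau$ and the source. By (4) there is a $(\tau,k)$-policy with $\mathrm E\sum U_i\le\rho'\tau$ and $I(G^k;U^k)\le\tau\Lambda(\rho')+1$.

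*Quantization of the Policy:* Let $\delta=\eta/k$. For a large multiple $u_0$ of $\delta$, put
$$\hat U_i=\min\{u_0,\max\{-2,\delta\lceil U_i/\delta\rceil\}\}.$$
By (3) we have $U_i\ge G_i-1$, so $\hat U_i\le U_i+\delta+[-1-G_i]^+$. Hence $\mathrm E\sum\hat U_i\le\rho'\tau+1$ for large $k$.

Partition the real line into two half-lines and cells of length $\delta$ that cover $[-u_0,u_0)$. Let $\hat G_i$ be the part containing $G_i$. Let $\mathcal E$ be the event that all $\hat G_i$ are bounded cells, and that (3) holds with $G_l$ replaced by the right endpoint of $\hat G_l$, with $U_l$ replaced by $\hat U_l$, and with $1+\eta$ on the right side. This event depends only on $(\hat G^k,\hat U^k)$. It occurs whenever all $|G_i|$ and $U_i$ are below $u_0$. Choose $u_0$ so that $\Pr(\mathcal E^c)\le k^{-3}$.

The conditional law of $\hat U^i$ given $\hat G^k$ depends only on $\hat G^i$. So $\hat U^k$ can be drawn sequentially from $\hat G^k$, by a kernel on finite sets. A fixed number of seed bits realizes this kernel to any desired accuracy. By data processing, $I(\hat G^k;\hat U^k)\le I(G^k;U^k)$.

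*Construction of the Schedule:* Put $B'=(1-5\eta)B$. Choose $m\in[\sqrt d,3\sqrt d]$ and $v$ so that
$$w=m2^v\sim\frac{\tau B'^2}{kV}.$$
Let $T=kw$ and $q=P$. At the $i$-th checkpoint, feed the kernel with the part that contains
$$G_i^{(d)}=\frac{\bar A_{iw}-\bar A_{(i-1)w}}{B'},$$
and call its output $\hat U_i^{(d)}$. Let $y^0$ equal $mH+B'\hat U_i^{(d)}$ at the $i$-th checkpoint, and $mH$ at all other blocks.

By Property 1 d), the law of the kernel's inputs converges to that of $\hat G^k$. All alphabets involved are finite and fixed. Hence, for an accurate enough seed and all large $d$, the event $\mathcal E$ fails with probability at most $2k^{-3}$, and
$$\mathrm ES_M^0\le TH+B(\rho'\tau+2),\qquad I(X^T;y^0)\le\tau\Lambda(\rho')+2.$$

Suppose that $\mathcal E$ holds and that $\bar A$ oscillates by at most $\eta B$ within each of the $k$ intervals of length $w$. Then, at every checkpoint,
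$$Q_i^0\le(1+\eta)B'+\eta B\le(1-3\eta)B.$$
For large $d$ we have $B^2/w\ge kV/(2\tau)$. By Property 1 c), the oscillation condition then fails with probability at most $kc\exp(-\eta^2kV/(2c\tau))$. This is at most $k^{-3}$ for large $k$.

Apply Lemma 1 with $a=(1-3\eta)B$, $\theta=\eta B$, $\phi=4B$ and $\epsilon_0=3k^{-3}$. Condition (6) follows from Property 1 c). Here $M2^{-v}=k$ and $\chi\ge\eta^2kV/(2\tau)$, so $\Sigma\le1$ for large $k$. The resulting schedule always has $Q_i\le(1-2\eta)B$. Take $\beta=B$.

*Evaluation of the Rate and the Leakage:* The recursion for the backlog gives
$$S_{i+D}-S_i-Q_i\ \ge\ \sum_{u=i+1}^{i+D}\ell_u-Q_{i+D}\ \ge\ \sum_{u=i+1}^{i+D}\ell_u-(1-2\eta)B .$$
Since $Dm\ge d-2m$, Property 1 c) shows that the sum exceeds $(1-\eta)B$ for all $i$, except with probability exponentially small in $d$. So (5) fails with exponentially small probability. Proposition 3 yields $F\in\mathcal F_d$ with
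$$TL(F)\le TH+B(\rho'\tau+8),\qquad T\Delta(F)\le\tau\Lambda(\rho')+4.$$

Now $T\sim\tau(1-5\eta)^2B^2/V$. By (7), $L(F)<H+r_d$ for large $d$. Proposition 2 shows that $\mathsf U(r_d,d)$ has $\overline L\le R_d$ and
$$\limsup_{d\to\infty}\frac{B^2}{V}\overline\Delta\le\frac{\Lambda(\rho')+4/\tau}{(1-5\eta)^2}.$$
Let $\tau\to\infty$ and $\eta\to0$, and then let $\rho'\uparrow\rho$. The continuity of $\Lambda$ completes the proof. ∎

*Proof of Theorem 1 b):* Fix $\eta\in(0,1/4)$. Put $\xi=dr_d$, $\tilde R=H+(1-\eta)r_d$ and $\alpha=\alpha(\tilde R)$. By Property 3,
$$dE_{\rm s}(\tilde R)\asymp\xi\to\infty,\qquad E_{\rm s}(\tilde R)=(1-O(\eta))E_{\rm s}(R_d).$$
Let $m=\lceil\sqrt d\rceil$, and let $v$ be the largest integer with $m2^v\le\max\{m,d^2/\xi^2\}$. Let $T\in[d^2,2d^2]$ be a multiple of $m2^v$. Take $q=p_\alpha^T$, as in [7], [8], and $y_i^0=m\tilde R$. The values of $\alpha$ stay bounded, so $q$ satisfies our standing assumption with a constant $c$ independent of $d$.

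Since $\sum_xp(x)p_\alpha(x)^{-\alpha}=2^{E_0(\alpha)}=2^{\alpha\tilde R}$, we have $\mathrm E\,2^{\alpha(\ell_i-y_i^0)}=1$. This has two consequences.

- The maximal inequality for nonnegative martingales, applied to the reversed partial sums, gives $\Pr\{Q_i^0>a\}\le2^{-\alpha a}$.
- Jensen's inequality gives $\mathrm E\ell_i\le y_i^0$, so Hoeffding's maximal inequality gives (6).

Apply Lemma 1 with
$$a=(1-2\eta)d\tilde R,\qquad\theta=\eta d\tilde R,\qquad\phi=2d\tilde R,\qquad\epsilon_0=2^{-(1-2\eta)dE_{\rm s}(\tilde R)}.$$
Here $\chi$ is at least a constant times $\min\{\xi^2,d^{3/2}\}$, and $\xi=O(d)$. Hence $\chi/\xi\to\infty$. Also $m2^v\ge d^2/(2\xi^2)$. Therefore
$$\frac\Sigma T\le\frac{2\xi^2}{d^2}\big[\bar h(\epsilon_0)+c'e^{-\chi/c'}\big]=d^{-2}\,2^{-(1-2\eta+o(1))dE_{\rm s}(\tilde R)}.\tag{8}$$

The new schedule always has $Q_i\le(1-\eta)d\tilde R$ and $S_{i+D}-S_i\ge(d-2m)\tilde R$. With $\beta=d\tilde R$, condition (5) thus holds with certainty. Since $y^0$ is constant, Proposition 3 gives $\Delta(F)\le\Sigma/T$ and
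$$L(F)\le\tilde R+\frac{\phi\Sigma+\beta}{T}=\tilde R+O(1/d)<R_d$$
for large $d$. Apply Proposition 2 and (8), and let $\eta\to0$. ∎

### B. Proof of Theorem 2

*Proof of Theorem 2 a):* Take ciphers with $\overline L\le R_d$ along a sequence of delays for which $\overline\Delta B^2/V\to\lambda<\infty$. Fix $\tau$ and $k$. By (4), it suffices to construct a $(\tau,k)$-policy with $\mathrm E\sum U_i\le\rho\tau$ and $I(G^k;U^k)\le\lambda\tau$.

Put $w=\lfloor\tau B^2/(kV)\rfloor$, $T=kw$ and $w_0=\lceil\sqrt d\rceil$. Divide time into frames, each made of $k$ intervals of length $w$. In a given frame, let $Y_i$ be the number of bits sent during interval $i$. Let $X_i'$ be the plaintext of that interval without its first $w_0$ symbols. Define
$$G_i=\frac{-\log P(X_i')-(w-w_0)H}{B},\qquad U_i=\frac{Y_i-wH}{B}.$$
Choose $J$ so large that, over the first $J$ frames, the length and the leakage per symbol are at most $\overline L+d^{-3}$ and $\overline\Delta+d^{-3}$. Let $(G^k,U^k)$ be taken from a uniformly random frame $\mathsf J\in\{1,\dots,J\}$. By stationarity, $G^k$ is independent of $\mathsf J$. We check five facts as $d\to\infty$.

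*Gaussian Limit:* By Property 1 a), $BG_i$ differs by $O(\sqrt d)$ from the increment of $\bar A$ over interval $i$. By Property 1 c) and d), $G^k$ is bounded in $L^2$ and converges in law to independent $N(0,\tau/k)$ variables.

*Causality:* Given $\mathsf J$, the pair $(G^i,U^i)$ is a function of the key and the plaintext up to the end of interval $i$. The vector $G_{i+1}^k$ depends only on symbols that come more than $w_0$ steps later. By Property 1 b), $I(G^i,U^i;G_{i+1}^k)\to0$.

*Backlog:* Let intervals $i+1,\dots,j$ occupy the times $(t,t']$, and put $Y=Y_{i+1}+\dots+Y_j$. Then
$$B\sum_{l=i+1}^j(G_l-U_l)\le(A_{t'}-A_{t'-d})+[A_{t'-d}-A_t-Y]^++O(\sqrt d).$$
The first term on the right is $B+O(\sqrt d)$ in $L^2$, by Property 1 c). The second is $O(\log d)$ in $L^2$, by (2). Thus
$$\Big[\sum_{l=i+1}^j(G_l-U_l)-1\Big]^+\to0\quad\text{in }L^2.\tag{9}$$
In particular, the negative parts of the $U_i$ are bounded in $L^2$.

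*Rate:* We have $\mathrm E\sum U_i\le T(r_d+d^{-3})/B\to\rho\tau$.

*Leakage:* Write $\mathbf G_j,\mathbf U_j$ for the vectors of frame $j$. Then
$$
\begin{aligned}
I(G^k;U^k)&\overset{\rm(a)}\le\frac1J\sum_{j}I(\mathbf G_j;\mathbf U_j)\\
&\overset{\rm(b)}\le\frac1J\sum_j\Big[I(\mathbf G_j;\Gamma^{(JT)}\,|\,\mathbf G^{j-1})+I(\mathbf G_j;\mathbf G^{j-1})\Big]\\
&\overset{\rm(c)}\le T(\overline\Delta+d^{-3})+o(1)\ \to\ \lambda\tau .
\end{aligned}
$$
Step (a) uses the independence of $G^k$ and $\mathsf J$. Step (b) holds because $\mathbf U_j$ is a function of $\Gamma^{(JT)}$. Step (c) uses the chain rule and Property 1 b).

The $U_i$ are bounded in $L^1$, since their negative parts are and the mean of their sum is bounded above. So $(G^k,U^k)$ converges in law along a subsequence. Mutual information is lower semicontinuous under weak convergence [18]. The limit therefore has the required independence property, and its mutual information is at most $\lambda\tau$. It satisfies (3) by (9). Finally, Fatou's lemma for the positive parts and uniform integrability of the negative parts show that its $U_i$ are integrable, with $\mathrm E\sum U_i\le\rho\tau$. ∎

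*Proof of Theorem 2 b):* We use only that some length process satisfies $\limsup_n\mathrm EN_n/n\le R_d$.

Fix a small $\eta>0$. Put $r=r_d$, $\xi=dr$, $\tilde R=H+(1+\eta)r$, $\alpha=\alpha(\tilde R)$ and $q=p_\alpha$. Define
$$w=\Big\lceil\frac{(1+\eta)d\tilde R}{H(q)-\tilde R}\Big\rceil,\qquad l=(w+d)\tilde R .$$
By Property 3, $w\asymp d/r$. It follows that
$$wr\asymp d,\qquad\sqrt w=o(d),\qquad\alpha\sqrt w=O(\sqrt\xi),\qquad wH(q)\ge l+\eta d\tilde R.\tag{10}$$
Divide time into windows of length $w+d$, and pick one of the first $J$ windows uniformly at random. Let $\mathbf X$ be its first $w$ symbols, and let $Y$ be the increment of $N$ over the whole window. The symbols of distinct windows are independent, so the leakage computation of part a) gives
$$I(\mathbf X;Y)\le\frac1JI\big(X^{J(w+d)};\Gamma^{(J(w+d))}\big).\tag{11}$$
We show that $Y\le l$ is a common event, but is almost impossible when $\mathbf X$ lies in a certain set $\mathcal G$.

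*Short Windows Are Common:* By (2) and Property 1 c), $\mathrm E[wH-Y]^+=O(\sqrt w)=o(d)$. Hence, for all large $J$,
$$\mathrm E[Y-wH]^+\le wr+dR_d+o(d).$$
On the other hand, $l-wH\ge wr+dR_d+\eta wr$. By Markov's inequality and $wr\asymp d$, there is $c_\eta>0$ such that $\Pr\{Y\le l\}\ge c_\eta$ for large $d$.

*The Set $\mathcal G$:* By Chebyshev's inequality, there is a set $\mathcal G\subseteq\mathcal X^w$ with $q^w(\mathcal G)\ge1/2$ on which $q^w(\mathbf x)=2^{-wH(q)+O(\sqrt w)}$. Since $p=2^{\alpha\tilde R}q^{1+\alpha}$, we have on $\mathcal G$
$$\frac{p^w(\mathbf x)}{q^w(\mathbf x)}=2^{-\alpha w(H(q)-\tilde R)+O(\alpha\sqrt w)}=2^{-(1+\eta)dE_{\rm s}(\tilde R)+O(\sqrt\xi)}.$$
Thus $\Pr\{\mathbf X\in\mathcal G\}=2^{-(1+\eta+o(1))dE_{\rm s}(\tilde R)}$. Moreover, given $\mathbf X\in\mathcal G$, each value of $\mathbf X$ has probability at most $2^{-wH(q)+O(\sqrt w)}$.

The string $\mathbf X$ is independent of the key and the earlier plaintext. So Proposition 1 and (10) give
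$$\Pr\{Y\le l\mid\mathbf X\in\mathcal G\}\le2^{l+1-wH(q)+O(\sqrt w)}\to0 .$$

*Evaluation of the Mutual Information:* By data processing and Pinsker's inequality,
$$I(\mathbf X;Y)\ge\Pr\{\mathbf X\in\mathcal G\}\,D\big(P_{Y|\mathbf X\in\mathcal G}\,\|\,P_Y\big)\ge c_\eta^2\Pr\{\mathbf X\in\mathcal G\}$$
for large $d$ and all large $J$. Since $w+d=O(d^2)$, the bound (11) yields
$$\overline\Delta\ge d^{-2}\,2^{-(1+\eta+o(1))dE_{\rm s}(\tilde R)}.$$
By Property 3, $E_{\rm s}(\tilde R)=(1+O(\eta))E_{\rm s}(R_d)$. Let $\eta\to0$. ∎

*Proof of Theorem 2 c):* We may assume that $\overline\Delta\le1/d$. Take $N_t=-\log p(\Gamma^{(t)})$. Since $\Gamma^{(n)}$ is a function of $(K^n,X^n)$,
$$\mathrm EN_n=H(\Gamma^{(n)})\le I(X^n;\Gamma^{(n)})+nH(K).$$
The proof of part b) therefore applies with $R_d=H(K)+1/d$. ∎

## V. Conclusions

Under a deadline, lossless compression of a nonuniform memoryless source leaks information at a positive rate, even with a perfect key. For keys of sufficient entropy we have found the optimal leakage to leading order at redundancy of order $1/d$, for Markov sources with $V>0$. At larger redundancy we have found its exponent, for memoryless sources. One universal cipher attains both.

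Several questions remain open. We have no closed form for $\Lambda(\rho)$ when $\rho>0$. At $\rho=0$, our lower bound is matched only when $dr_d$ tends to zero slowly enough. We have not treated Regime II for sources with memory, or the boundary case $H(K)=H$. Finally, the universal cipher searches a very large family of codes, and an efficient version would be of interest.

## Appendix

### A. Proof of Proposition 1

Fix the key sequence and $X^t$. This fixes $\Gamma^{(t)}$. By (1), the bits added up to time $t+w+d$ determine $X_{t+1}^{t+w}$. There are fewer than $2^{l+1}$ binary strings of length at most $l$. There are also at most $2^l$ continuations of $\Gamma^{(t)}$ whose conditional probability is at least $2^{-l}$. This proves the first claim for both length processes.

Let $\gamma\ge0$, and suppose that $Y\le A_{t+w}-A_t-\gamma$. Then $l=\lceil Y\rceil$ lies in $\{0,\dots,\lceil cw\rceil\}$. The string $X_{t+1}^{t+w}$ belongs to $\mathcal S_l$, and its conditional probability given $X^t$ is at most $2^{1-l-\gamma}$. Summing over $l$ gives
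$$\Pr\{A_{t+w}-A_t-Y\ge\gamma\}\le(cw+2)2^{2-\gamma}.$$
Integration over $\gamma$ gives (2). ∎

### B. Proof of Property 2

Monotonicity is clear. A mixture of two $(\tau,k)$-policies is again a policy, and mutual information is convex in the conditional law of $U^k$ given $G^k$. So each infimum in (4) is convex in $\rho$, and so is their supremum.

In the rest of this appendix, information is measured in nats. It remains to prove that
$$\Lambda(0)\le2\pi^2\le\lim_{\rho\downarrow0}\Lambda(\rho).$$
We write $h$ for differential entropy, $J$ for Fisher information, and $s=\tau/k$.

Let $S$ have finite variance and finite Fisher information, and let $G\sim N(0,s)$ be independent of $S$. De Bruijn's identity [19] states that $h(S+G)-h(S)=\frac12\int_0^sJ(S+\sqrt{t/s}\,G)\,dt$. Fisher information decreases under convolution, so
$$\frac s2J(S+G)\le h(S+G)-h(S)\le\frac s2J(S).\tag{12}$$

*Upper Bound:* We use the policy of [10] with the density $f(x)=2\sin^2\pi x$ on $[0,1]$. Its Fisher information is $4\pi^2$. Let $\varphi$ be the $N(0,s)$ density, and draw $W_0\sim f$ independently of $G^k$. Given the past and $G_i$, draw $U_i$ with density
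$$u\mapsto\frac{\varphi(u)\,f(W_{i-1}+G_i-u)}{(\varphi*f)(W_{i-1}+G_i)},$$
and set $W_i=W_{i-1}+G_i-U_i$.

Suppose that $W_{i-1}\sim f$ is independent of $U^{i-1}$. Then $W_{i-1}+G_i$ has density $\varphi*f$. Hence $(U_i,W_i)$ has density $\varphi(u)f(x)$ and is independent of $U^{i-1}$. By induction this holds for every $i$.

Thus $\mathrm E\sum U_i=0$. Condition (3) holds because its left side equals $W_j-W_i$. Finally, by (12),
$$I(G^k;U^k)\le I(W_0,G^k;U^k)=\sum_iI(W_{i-1}+G_i;U_i)=k\,[h(W_0+G_1)-h(W_0)]\le2\pi^2\tau.$$

*Lower Bound:* Let $Z$ have density $e^{-|z|/a}/(2a)$ and be independent of all other variables. We need two inequalities.

First, for any random variable $Q$, the logarithm of the density of $Q+Z$ is $(1/a)$-Lipschitz. Entropy is at most cross-entropy. So for bounded $Q$ and any integrable $e$, possibly dependent on $Q$,
$$h(Q-e+Z)\le h(Q+Z)+\mathrm E|e|/a.\tag{13}$$

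Second, let $S$ have a smooth positive density $g$, and let $\psi$ be bounded and Lipschitz. Expanding $\mathrm E[(g'/g+\psi)^2(S)]\ge0$ and integrating by parts gives $J(S)\ge\mathrm E[2\psi'(S)-\psi(S)^2]$. Fix $\eta>0$ and put $\omega=\pi/(1+4\eta)$. Take $\psi(x)=2\omega\tan(\omega(x-\frac12))$ on $[-\eta,1+\eta]$, extended by constants on both sides. Then $2\psi'-\psi^2$ equals $4\omega^2$ on this interval and is bounded outside it. So for every $Q\in[0,1]$ independent of $(G,Z)$,
$$J(Q+G+Z)\ge J_0:=4\omega^2-C_\eta\Pr\{|G+Z|>\eta\},\tag{14}$$
where $C_\eta$ depends only on $\eta$.

Now take a policy with $\mathrm E\sum U_i\le\rho\tau$. Put $Q_0=0$ and $Q_i=[Q_{i-1}+G_i-U_i]^+$. By (3), $Q_i\in[0,1]$. The wasted amounts $e_i=Q_i-(Q_{i-1}+G_i-U_i)$ are nonnegative and satisfy $\mathrm E\sum e_i\le1+\rho\tau$. With $h_i=h(Q_i+Z|U^i)$, we have
$$
\begin{aligned}
I(G^k;U_i|U^{i-1})&\overset{\rm(a)}\ge I(Q_{i-1}+G_i+Z;U_i|U^{i-1})\\
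&=h(Q_{i-1}+G_i+Z|U^{i-1})-h(Q_i-e_i+Z|U^i)\\
&\overset{\rm(b)}\ge h_{i-1}+\frac s2J_0-h_i-\frac{\mathrm Ee_i}{a}.
\end{aligned}
$$
Step (a) is data processing. Step (b) applies (12) and (14) given $U^{i-1}$, and (13) given $U^i$. It uses the independence of $G_i$ and $(Q_{i-1},U^{i-1})$.

We have $h_0=h(Z)$, and $h_k\le h(Z)+1/a$ by (13). Summing over $i$ gives
$$\frac1\tau I(G^k;U^k)\ge\frac{J_0}2-\frac{\rho+2/\tau}{a}.$$
Let $\tau\to\infty$ and $s\to0$ to obtain $\Lambda(\rho)\ge2\omega^2-\frac12C_\eta e^{-\eta/a}-\rho/a$. Then let $\rho\to0$, $a\to0$ and $\eta\to0$, in this order. ∎

### C. Proof of Proposition 2

*Construction:* Let $T_0$ be a common multiple of the lengths of the codes in $\mathcal F_d$. Divide time into epochs, the $j$-th of which has $n_j=jT_0$ symbols. The first epoch is sent unencrypted with the plain code. At the start of epoch $j\ge2$, both parties know the plaintext and the key of epoch $j-1$. They proceed as follows.

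1) *Choice of the Code:* From that plaintext they compute the Lempel–Ziv code length per symbol, $\hat H$. It converges to $H$ in probability [20]. For each $F\in\mathcal F_d$ they also compute $\hat L(F)$ and $\hat\Delta(F)$, by replacing the law of $X^T$ with the empirical distribution of the frames. They choose $F_j$ to minimize $\hat\Delta$ subject to $\hat L\le\hat H+r$, with ties broken by a fixed order. If no code qualifies, they use the plain code.

2) *Extraction of Key Bits:* They apply Elias's extractor [21] to the key of epoch $j-1$. That is, they split its type class into sets whose sizes are distinct powers of two, and output its index within its set. Given their number, the output bits are uniform. That number falls more than $\gamma$ below the logarithm of the class size with probability at most $2^{1-\gamma}$. So the number of bits divided by $n_j$ tends to $H(K)$ in probability.

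3) *Encryption:* The first extracted bits provide a separate seed for each frame of epoch $j$. The remaining bits are a one-time pad for the concatenated outputs of $F_j$. Any missing bits are replaced by zeros.

The receiver parses completed frames by the prefix property and decodes the current frame up to delay $d$. So (1) holds for every key.

*Evaluation of the Rate:* Let $F^*$ satisfy $L(F^*)<H+r$. The family $\mathcal F_d$ is finite, and all estimates are consistent by the ergodic theorem. Hence, with probability tending to one,
$$L(F_j)\le H+r\quad\text{and}\quad\Delta(F_j)\le\Delta(F^*).\tag{15}$$
Consider an ideal system in which missing bits are replaced by fresh uniform bits. For each fixed $F$, the length per symbol of an ideal epoch tends to $L(F)$ in probability. By (15), the ideal system uses at most $n_j(H+r+1/d+o(1))$ key bits with probability tending to one. Since $H(K)>H+r+1/d$, the real and ideal outputs of epoch $j$ differ with probability tending to zero. The length per symbol is bounded, so the expected real length of epoch $j$ is at most $n_j(H+r+o(1))$.

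*Evaluation of the Leakage:* Let $\mathbf X_j$ be the plaintext of epoch $j$. Let $\Gamma_j$ and $\Gamma_j'$ be the real and ideal sequences of packets in that epoch. Given the whole plaintext, the $\Gamma_j$ are independent, since they use disjoint parts of the key. The conditional law of $\Gamma_j$ depends only on $(F_j,\mathbf X_j)$. So the leakage up to the end of any epoch is at most the sum of the terms $I(F_j,\mathbf X_j;\Gamma_j)$.

There are $2^{O(n_j)}$ possible packet sequences, so Fano's inequality gives $H(\Gamma_j|\Gamma_j')=o(n_j)$. In the ideal system, the transmitted bits are uniform given the packet lengths, $F_j$ and $\mathbf X_j$. Therefore
$$I(F_j,\mathbf X_j;\Gamma_j)\le o(n_j)+\log|\mathcal F_d|+I(\mathbf X_j;\text{ideal lengths}\mid F_j).$$

For a code $F$ of length $T$, let $\delta_F(x^T)$ be the divergence between the law of its lengths given $x^T$ and their law under $P$. It is finite, and $\mathrm E\,\delta_F(X^T)=T\Delta(F)$. The seeds are independent across frames. Using the product of the laws under $P$ as a reference distribution, we obtain
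$$I(\mathbf X_j;\text{ideal lengths}\mid F_j)\le\mathrm E\sum_{\text{frames }\mathbf x\text{ of epoch }j}\delta_{F_j}(\mathbf x).$$
By the ergodic theorem, bounded convergence and (15), the right side is at most $n_j(\Delta(F^*)+o(1))$.

Since $n_j/(n_1+\dots+n_j)\to0$, these bounds for whole epochs give $\overline L\le H+r$ and $\overline\Delta\le\Delta(F^*)$. ∎

### D. Proof of Proposition 3

*An Arithmetic Code with a Lag of One Letter:* Put $g=\lfloor m/(2c)\rfloor$. The *letters* are the blocks in $\mathcal X^m$ and one idle letter. The idle letter has weight $2^{-2g}$. A block has weight $1-2^{-2g}$ times its $q$-probability given the earlier blocks. The weights sum to at most one, and none exceeds $2^{-2g}$.

We assign nested intervals to strings of letters, starting with $[0,1)$ for the empty string. Suppose that a string has an interval $I$ of length $2^{-\lambda}$. We call $\lambda$ its *cost*. The dyadic cells of length $2^{-\lceil\lambda\rceil-g}$ that lie inside $I$ cover at least a fraction $1-2^{1-g}$ of $I$.

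Give each possible next letter an interval whose length is $2^{-\lambda}(1-2^{2-g})$ times its weight. This is at most a fraction $2^{1-g}$ of a cell. Place these intervals one after another, and move to a new cell whenever the next interval does not fit. Each cell left behind is filled to a fraction above $1-2^{1-g}$. Since $(1-2^{1-g})^2\ge1-2^{2-g}$, the cells suffice.

The *word* of the extended string is the binary address of the cell that contains its interval. The construction has the following properties.

- This word has $\lceil\lambda\rceil+g$ bits, and its cell lies in $I$.
- The word of a string is a prefix of the word of each extension.
- If neither of two strings is a prefix of the other, their intervals are disjoint.
- Block $i$ adds at most $\ell_i+\epsilon_g$ to the cost, where $\epsilon_g=O(2^{-g})$. No letter adds more than $b=cm+1$.

*The Encoder:* At the end of block $i<M$, the encoder appends that block to its string of letters. It then appends idle letters until the cost is at least $S_i+b$. Let $\lambda_i$ be the resulting cost. The current word then has at least $S_i$ bits.

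Let $n_i$ be $g$ plus the rounded-up cost of the string that ends with block $i$, and put $n_i=0$ for $i\le0$. Since $D\ge1$, the current word also has at least $n_{i-D}$ bits. The encoder sends further bits of this word, if needed, so that the total sent is at least $\max\{\lfloor S_i\rfloor,n_{i-D}\}$. It sends no more than this requires.

At the end of block $M$, it appends that block and one idle letter. It completes the resulting word, which has $n_M$ bits, and pads it with zeros to length $\max\{n_M,\lfloor S_M+\beta\rfloor\}$.

*Decodability:* Fix the seed. After block $i$, with $D<i<M$, the bits sent address a subinterval of the interval of the string that ends with block $i-D$. These intervals are disjoint for distinct values of the first $i-D$ blocks. So those blocks are determined, and the delay is at most $(D+1)m\le d$. For the same reason, the final words form a prefix code.

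*Evaluation of the Lengths:* We have
$$\lambda_i\le\max\{\lambda_{i-1}+\ell_i+\epsilon_g,\ S_i+2b\},\qquad S_i+Q_i=\max\{S_{i-1}+Q_{i-1}+\ell_i,\ S_i\}.$$
By induction, $\lambda_i\le S_i+Q_i+2b+i\epsilon_g$. The same bound holds for the cost of the string that ends with block $i$, including $i=M$. Hence, for large $d$,
$$n_i\le S_i+Q_i+d^{2/3}\qquad(1\le i\le M).$$
In particular, all lengths are at most $d^6$, so the code lies in $\mathcal F_d$.

On the event (5), we have $n_{i-D}\le\lfloor S_i\rfloor$ for $D<i<M$, and $n_M\le\lfloor S_M+\beta\rfloor$. On that event, all the lengths equal a fixed function of $y^M$, and the final length is at most $S_M+\beta$. This gives the bound on $L(F)$. By Fano's inequality, the conditional entropy of the lengths given $y^M$ is at most $h_2(\epsilon)+\epsilon M\log(d^6+1)$. This gives the bound on $\Delta(F)$. ∎

### E. Proof of Lemma 1

Give each checkpoint the level $j(i)=0$. Give any other index $i$ the level $j(i)=j\in\{1,\dots,v\}$ for which $2^{v-j}$ is the largest power of two dividing $i$. Define the thresholds
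$$a_j=a+\theta(1-2^{-j/4}).$$
Set $\sigma_i=1$ exactly when $Q_{i-1}+\ell_i-y_i^0>a_{j(i)}$. By induction and the assumption on $\phi$, each such flush empties the backlog. Hence $Q_i\le a_{j(i)}\le a+\theta$ for all $i$.

Since $y_i\ge y_i^0$, we have $Q_i\le Q_i^0$. So a flush at a checkpoint implies $Q_i^0>a$, and it has probability at most $\epsilon_0$.

Now let $j=j(i)\ge1$ and $i'=i-2^{v-j}$. The index $i'$ is zero or has level at most $j-1$, so $Q_{i'}\le a_{j-1}$. The range $(i',i]$ contains no checkpoint. A flush at $i$ therefore requires
$$\max_{i'\le l<i}\sum_{u=l+1}^i(\ell_u-y_u^0)>a_j-a_{j-1}\ge\frac{\theta\,2^{-j/4}}6 .$$
By (6), this has probability at most $c\exp(-\chi2^{j/2}/(36c))$.

At most $M2^{j-v}$ indices have level $j$. Using $\bar h(p)\le2\sqrt p$ and $\chi\ge1$, we obtain
$$\sum_i\bar h(\Pr\{\sigma_i=1\})\le M2^{-v}\Big[\bar h(\epsilon_0)+2\sqrt c\sum_{j\ge1}2^j\exp\Big(-\frac{\chi2^{j/2}}{72c}\Big)\Big]\le\Sigma$$
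for a suitable $c'$. The left side bounds both $\mathrm E\sum\sigma_i$ and $H(\sigma^M)$. Since $S_M=S_M^0+\phi\sum\sigma_i$ and $y^M$ is a function of $(y^0,\sigma^M)$, both claims follow. ∎
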